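# A Computational Phase Transition in Distributionally Robust Performative Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

In distributionally robust performative optimization, a decision is judged by its worst expected loss over a Wasserstein ball whose center moves with the decision. The problem is nonconvex, and retraining methods settle for a stable point. We show that enough robustness makes the problem globally solvable, and we determine exactly how much is needed.

Let the loss be $\gamma$-strongly convex in the decision and $L$-Lipschitz in the data. Let the scenarios respond to the decision with sensitivity $\epsilon$ and curvature $M$. For a type-$r$ ball, the critical radius is $(r-1)L\epsilon^2/(\gamma-LM)$ if $r\ge2$ and $\gamma>LM$, and is infinite otherwise. At or above this radius, polynomially many queries to the unknown distribution map yield a globally near-optimal decision, in polynomial time for piecewise concave losses. Below it, some constant accuracy is NP-hard to reach and, if $M>0$, requires exponentially many queries. For affine responses we also determine, for every order and radius, the exact additive error attainable in polynomial time unless P = NP. Robust stable points, in contrast, are PPAD-hard to approximate at every radius.

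## 1 Introduction

A price changes the demand it was chosen for, and a credit rule changes the applications it is meant to score. Optimization problems with such feedback are called *performative* [21]. The map from decisions to distributions is seldom known accurately. Jia, Wang, Dong and Hanasusanto [12] therefore proposed *distributionally robust performative optimization* (DRPO), which minimizes the worst expected loss over a Wasserstein ball around a decision-dependent reference distribution.

Because DRPO is nonconvex, Jia et al. freeze the ball at the previous decision and reoptimize. Under weak feedback, and after smoothing or regularization where needed, this iteration converges to a stable point. A stable point need not be optimal. The question of when the robust optimum itself can be computed was left open.

One might expect the adversary to make this question harder. We show that the adversary can be what makes it tractable. In the dual of the worst-case problem, the decision moves the reference scenarios only inside the transportation cost. The nonconvexity caused by feedback is therefore proportional to the price of transportation, and a large ball forces that price to be low. Our contributions are as follows.

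1. **A Sharp Phase Transition.** We identify a critical radius $\rho_c$. For $\rho\ge\rho_c$, DRPO reduces to a one-parameter family of convex programs, with no smoothness of the loss and no contraction condition. For $\rho<\rho_c$, we prove NP-hardness and, for nonlinear maps, an unconditional exponential query lower bound.

2. **Exact Approximability.** One algorithm handles every radius and every order, including losses that are merely convex. For affine responses, any improvement on its additive error is NP-hard.

3. **Optimality Can Be Easier Than Stability.** Robust stable points admit no fully polynomial approximation scheme at any radius unless PPAD $\subseteq$ P. Above $\rho_c$, robust optima admit one.

The table summarizes the affine case, with $\gamma>0$, a sufficiently large bound on the decisions, and $\Delta_0=L^2\epsilon^2/(2\gamma)$.

| Ambiguity set | Infimum of errors attainable in polynomial time, if P ≠ NP |
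|---|---|
| Kullback–Leibler ball | at least $\Delta_0$ at every radius |
| Wasserstein, $r=1$ | exactly $\Delta_0$ at every radius |
| Wasserstein, $1<r<2$ | positive at every radius |
| Wasserstein, $r=2$ | exactly $\Delta_0\,\big(1-\gamma\rho/(L\epsilon^2)\big)_+^2$ |
| Wasserstein, $r>2$ | zero if and only if $\rho\ge(r-1)L\epsilon^2/\gamma$ |

### 1.1 Related Work

**Decision-Dependent Robust Optimization:** Robust linear optimization with decision-dependent uncertainty sets is NP-complete [19]. Decision-dependent ambiguity sets generally lead to nonconvex or mixed-integer reformulations [15, 20], for which finitely convergent cutting-plane methods are available [23]. We know of no earlier result that relates polynomial-time solvability of these problems to a critical radius.

**Performative Prediction:** Miller, Perdomo and Zrnic [16] prove that the non-robust performative risk is convex under smoothness, weak feedback and a mixture dominance condition. They obtain further conditions for location-scale families when the loss is also convex in the data. For general Lipschitz maps, known global guarantees can be exponential in the dimension [11]. Anagnostides et al. [1] show that stability is PPAD-hard just beyond the contraction threshold, and Farina and Perdomo [8] avoid this barrier by mixing models. Proposition 4 below is a robust, nonsmooth counterpart of the hardness result in [1].

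**Distributionally Robust Optimization:** We use Wasserstein duality [5] and the piecewise concave losses of [17]. Lee and Raginsky [14] observed that the dual multiplier is bounded for Lipschitz losses. Sinha, Namkoong and Duchi [25] use a *large* multiplier to make the adversary's problem concave. We use a *small* one to make the decision maker's problem convex.

**Nonconvex Optimization:** The semiconvexity of sup-convolutions is classical [13], as is searching over a few nonconvex parameters [26]. Our reduction builds on the use of two-prover games for quadratic programming and norm maximization [4, 6]. The query lower bound hides a perturbation in a spherical cap, in the tradition of [18].

The closest papers are [12] and the work of Wang, Wang and Johansson [27] on a Lagrangian variant. Both compute stable points and bound their suboptimality. Xue and Sun [28] target the robust optimum over a Kullback–Leibler ball by alternating minimization. None of the three gives a polynomial-time global guarantee or a complexity lower bound. Our assumption on the map is stronger than the type-1 sensitivity used in [12, 27], and Theorem 1(c) shows that sensitivity alone cannot suffice.

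### 1.2 Notation and Terminology

All norms are Euclidean, $x_+=\max\{x,0\}$, and $[n]=\{1,\dots,n\}$. Random variables carry tildes. We write $\mathbb W_r$ for the type-$r$ Wasserstein distance with Euclidean ground metric.

## 2 Preliminaries

Fix rational constants $r\ge1$, $\rho,L,\epsilon,R>0$ and $\gamma,M\ge0$. An instance consists of a nonempty compact convex set $\Theta\subseteq\{\theta\in\mathbb R^d:\|\theta\|\le R\}$, a closed convex set $\mathcal Z\subseteq\mathbb R^m$, a loss $\ell:\mathcal Z\times\Theta\to\mathbb R$ and a reference map $\hat{\mathbb P}(\cdot)$. Following [12], define

$$
\mathbb J_\eta(\theta)=\sup_{\mathbb Q:\ \mathbb W_r(\mathbb Q,\hat{\mathbb P}(\eta))\le\rho}\mathbb E_{\mathbb Q}\,\ell(\tilde z,\theta),\qquad \mathrm{DRPR}(\theta)=\mathbb J_\theta(\theta),
$$

where $\mathbb Q$ ranges over distributions on $\mathcal Z$.

**Definition 1 (Approximate optimality and stability).** A decision $\theta\in\Theta$ is *$\delta$-optimal* if $\mathrm{DRPR}(\theta)\le\min_\Theta\mathrm{DRPR}+\delta$. It is *$\delta$-stable* if $\mathbb J_\theta(\theta)\le\min_\Theta\mathbb J_\theta+\delta$.

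Every instance satisfies two assumptions.

**(A1)** For each $z$, the function $\ell(z,\cdot)-\frac\gamma2\|\cdot\|^2$ is convex. The loss is $L$-Lipschitz in $z$ and $L_\theta$-Lipschitz in $\theta$, where $L_\theta\geq 1$ may depend on the instance.

**(A2)** There are $\mathcal Z$-valued random vectors $\tilde z(\theta)\sim\hat{\mathbb P}(\theta)$ on a common probability space, with finite $r$-th moments, such that for all $\theta,\theta'\in\Theta$, $\alpha\in[0,1]$ and $\theta_\alpha=\alpha\theta+(1-\alpha)\theta'$,

$$
\mathbb E\|\tilde z(\theta)-\tilde z(\theta')\|^2\le\epsilon^2\|\theta-\theta'\|^2, \tag{1}
$$

$$
\mathbb E\|\alpha\tilde z(\theta)+(1-\alpha)\tilde z(\theta')-\tilde z(\theta_\alpha)\|\le\tfrac M2\alpha(1-\alpha)\|\theta-\theta'\|^2. \tag{2}
$$

Condition (2) holds if every scenario has an $M$-Lipschitz Jacobian. Affine responses, including location-scale families, have $M=0$.

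**Definition 2 (Access models).** In the *query model*, the algorithm knows everything except the map, and a query at $\theta\in\Theta$ returns $\hat{\mathbb P}(\theta)$. An instance is *explicit* if:

- $\Theta$ and $\mathcal Z$ are rational polytopes;
- there are finitely many scenarios, with fixed rational probabilities, each a rational polynomial map of degree at most two in $\theta$;
- $\ell$ is the maximum of a list of functions that are concave in $z$, have given Lipschitz constants, and can be evaluated to $k$ bits in time polynomial in $k$ and the input size.

The complexity of DRPO turns out to be governed by a one-dimensional quantity.

**Definition 3 (Spread modulus).** For a real random variable $\tilde x$ with finite $r$-th moment, let

$$
D(\tilde x)=\inf\{\mathbb E_{\mathbb Q}|\tilde z|:\ \mathbb W_r(\mathbb Q,\operatorname{law}\tilde x)\le\rho\}.
$$

A *spread* is a finitely supported pair $(\tilde u,\tilde w)$ of real random variables with $\mathbb E|\tilde u|^r\le\rho^r$ and $\mathbb E[\tilde w\mid\tilde u]=0$. Define

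$$
\omega(\sigma)=\sup\{D(\tilde u+\tilde w):\ (\tilde u,\tilde w)\text{ a spread},\ \mathbb E\tilde w^2\le\sigma^2\},
$$

$$
\Delta=\sup_{0\le t\le R}\Big\{L\,\omega(\epsilon t)-\frac{\gamma-LM}2\,t^2\Big\}. \tag{3}
$$

The adversary can afford to cancel $\tilde u$ completely. The modulus measures how much it may fail to cancel once conditionally centered noise is added.

**Proposition 1.**

(a) $\sqrt{\rho^2+\sigma^2}-\rho\le\omega(\sigma)\le\sigma$. The first inequality is an equality for $r=2$, and the second for $r=1$.

(b) If $r\ge2$, then $\omega(\sigma)\le(r-1)\sigma^2/(2\rho)$.

All proofs are in the appendices.

## 3 Convexified Robust Risk Minimization Algorithm

The algorithm fixes the price of transportation and lets the reference distribution move with the decision.

### 3.1 Tractable Reformulations

Let $\bar\lambda=L/(r\rho^{r-1})$, and define

$$
G_\lambda(\theta)=\lambda\rho^r+\mathbb E\sup_{z\in\mathcal Z}\big\{\ell(z,\theta)-\lambda\|z-\tilde z(\theta)\|^r\big\}.
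$$

For $0<\lambda\le\bar\lambda$, we also use the truncated cost

$$
c_\lambda(x)=\min_{y\in\mathbb R}\{L|x-y|+\lambda|y|^r\}. \tag{4}
$$

It is even, convex and $L$-Lipschitz. If $r=1$, it equals $\lambda|x|$. If $r>1$, it equals $\lambda|x|^r$ for $|x|\le s_\lambda:=(L/(r\lambda))^{1/(r-1)}$ and continues differentiably with slope $\pm L$. Note that $s_\lambda\ge\rho$.

Given $\delta>0$, put $N=\lceil L\rho/(r\delta)\rceil$ and $\Lambda=\{k\bar\lambda/N:k\in[N]\}$.

**Proposition 2.** For $0<\lambda\le\bar\lambda$, replacing $\lambda\|\cdot\|^r$ by $c_\lambda(\|\cdot\|)$ does not change $G_\lambda$. Moreover,

$$
\mathrm{DRPR}=\inf_{0<\lambda\le\bar\lambda}G_\lambda\ \le\ \min_{\lambda\in\Lambda}G_\lambda\ \le\ \mathrm{DRPR}+\delta.
$$

The convexity of the loss can absorb only a limited amount of curvature in the cost. For $\kappa>0$, we therefore replace $c_\lambda$ by

$$
c_{\lambda,\kappa}(x)=\sup_{\tilde w}\Big\{\mathbb E\,c_\lambda(x+\tilde w)-\frac\kappa2\mathbb E\tilde w^2\Big\}, \tag{5}
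$$

where $\tilde w$ ranges over finitely supported variables with mean zero. For $\tau\ge0$ such that $\kappa=(\gamma-LM+\tau)/\epsilon^2$ is positive, set

$$
H_{\lambda,\tau}(\theta)=\lambda\rho^r+\mathbb E\sup_{z\in\mathcal Z}\big\{\ell(z,\theta)-c_{\lambda,\kappa}(\|z-\tilde z(\theta)\|)\big\}+\frac\tau2(\|\theta\|^2-R^2). \tag{6}
$$

**Proposition 3.** Let $0<\lambda\le\bar\lambda$.

(a) The function $H_{\lambda,\tau}$ is convex, and $H_{\lambda,\tau}\le G_\lambda$ on $\Theta$.

(b) There is $\tau_\lambda\in[0,2\Delta/R^2]$ with $\gamma-LM+\tau_\lambda>0$ such that, for all $\tau\ge\tau_\lambda$,

$$
\mathrm{DRPR}\le H_{\lambda,\tau}+\Delta+\tfrac12(\tau-\tau_\lambda)R^2\quad\text{on }\Theta.
$$

Let $\bar\Delta=L\epsilon R+LMR^2/2$, which bounds $\Delta$ by Proposition 1. Let $T=\{2k\delta/R^2:k=0,\dots,\lceil\bar\Delta/\delta\rceil\}$.

**Algorithm 1.**

1. For each $(\lambda,\tau)\in\Lambda\times T$ such that $H_{\lambda,\tau}$ is defined and finite, compute a $\delta$-minimizer $\theta_{\lambda,\tau}$ of $H_{\lambda,\tau}$ on $\Theta$.
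2. Score each candidate by an upper estimate of $\min_{\lambda'\in\Lambda}G_{\lambda'}(\theta_{\lambda,\tau})$, accurate to $\delta$.
3. Return the candidate with the lowest score.

Each objective is the expectation of a known function under $\hat{\mathbb P}(\theta)$. The algorithm therefore needs neither a formula for the map nor the coupling in (A2).

### 3.2 Complexity Analysis

Define the critical radius

$$
\rho_c=\begin{cases}\dfrac{(r-1)L\epsilon^2}{\gamma-LM}&\text{if }r\ge2\text{ and }\gamma>LM,\\[2mm]+\infty&\text{otherwise.}\end{cases}
$$

**Theorem 1 (Phase transition).**

(a) If $\rho\ge\rho_c$, then $G_\lambda$ is convex for every $0<\lambda\le\bar\lambda$. For every $\delta>0$, a $\delta$-optimal decision can be found with $\mathrm{poly}(d,1/\delta,\log L_\theta)$ queries. On explicit instances, the running time is polynomial in the input size and $1/\delta$.

(b) If $\rho<\rho_c$, there is a constant $\delta_0>0$ such that finding a $\delta_0$-optimal decision of an explicit instance is NP-hard.

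(c) If $\rho<\rho_c$ and $M>0$, there are constants $\delta_0,c>0$ with the following property. For every $d$ and every randomized algorithm making at most $n$ queries, there is an instance of dimension $d$, with $L_\theta\le 1+\gamma R$, on which the output is $\delta_0$-optimal with probability at most $(n+1)e^{-cd}$.

The critical radius is quadratic in the sensitivity, while the performative shift itself can be of order $\epsilon R$. Under weak feedback, a ball much smaller than that shift already makes the problem tractable.

The next result shows that stability does not benefit in the same way.

**Proposition 4.** Let $\gamma>0$, and let the other constants be arbitrary. Unless PPAD $\subseteq$ P, no algorithm finds $\delta$-stable decisions of explicit instances in time polynomial in the input size and $1/\delta$. This holds even with a single affine scenario.

### 3.3 Suboptimality Guarantees

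**Theorem 2 (Exact approximability).**

(a) Algorithm 1 returns a $(\Delta+5\delta)$-optimal decision, within the query and time bounds of Theorem 1(a).

(b) Let $M=0$ and $0\le\Delta'<\Delta$. Finding a $\Delta'$-optimal decision of an explicit instance is NP-hard, even for $m=1$ and

$$
\ell(z,\theta)=\tfrac\gamma2\|\theta\|^2-L|z|. \tag{7}
$$

By Proposition 1(a), the order $r=2$ minimizes $\Delta$ at every radius. For $r=2$ and $M=0$, substituting $y=\sqrt{\rho^2+\epsilon^2t^2}$ in (3) gives

$$
\Delta=\begin{cases}\dfrac{L^2\epsilon^2}{2\gamma}\Big(1-\dfrac\rho{\rho_c}\Big)_+^2&\text{if }\gamma>0\text{ and }R\ge L\epsilon/\gamma,\\[3mm] L\big(\sqrt{\rho^2+\epsilon^2R^2}-\rho\big)&\text{if }\gamma=0.\end{cases}
$$

The reduction also limits what other ambiguity sets can achieve.

**Corollary 1.** Let $M=0$, $\gamma>0$, $R\ge L\epsilon/\gamma$ and $\Delta_0=L^2\epsilon^2/(2\gamma)$. Replace the Wasserstein ball around each $\mathbb P$ by any set $\mathcal A(\mathbb P)$ of distributions on $\mathcal Z$ that contains $\mathbb P$.

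(a) If all members of $\mathcal A(\mathbb P)$ are absolutely continuous with respect to $\mathbb P$, every error below $\Delta_0$ is NP-hard to attain.

(b) If all members lie within $\mathbb W_1$-distance $\rho$ of $\mathbb P$, every error below $\Delta_0-L\rho$ is NP-hard to attain.

Thus an ambiguity set of any shape needs at least half the type-2 critical radius to make the whole class tractable.

## 4 Examples

The following analytical examples illustrate the results.

### 4.1 The Origin of the Threshold

Take one scenario $z(\theta)=(\rho,\epsilon\theta)$ in $\mathcal Z=\mathbb R^{d+1}$ and the loss $\frac\gamma2\|\theta\|^2-L\|z\|$. The adversary moves the scenario a distance $\rho$ toward the origin, so

$$
\mathrm{DRPR}(\theta)=\tfrac\gamma2\|\theta\|^2-L\big(\sqrt{\rho^2+\epsilon^2\|\theta\|^2}-\rho\big).
$$

The Hessian at zero is $(\gamma-L\epsilon^2/\rho)\mathbb I$. Below the type-2 critical radius, minimizing this function over a small polytope amounts to maximizing a norm.

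### 4.2 Nonconvexity Above the Threshold

Let $\gamma>0$, $\Theta=[-L\epsilon/\gamma,0]$, $\mathcal Z=\mathbb R$ and $z(\theta)=\epsilon\theta$. For any points $\theta_j\in\Theta$, $j\in[J]$, take the loss $\frac\gamma2\theta^2+f(z)$ with

$$
f(z)=\min_{j\in[J]}\big\{\tfrac\gamma2\theta_j^2-\gamma\theta_j(z-\rho)/\epsilon\big\}.
$$

The function $f$ is concave, nondecreasing and $L$-Lipschitz. By Jensen's inequality its worst-case expectation is $f(\epsilon\theta+\rho)$, so $\mathrm{DRPR}(\theta)=\frac\gamma2\min_j(\theta-\theta_j)^2$.

The robust risk can therefore have arbitrarily many isolated minimizers at any radius. The only stable point is zero. With $J=1$ and $\theta_1=-L\epsilon/\gamma$, retraining loses $L^2\epsilon^2/(2\gamma)$ at every radius.

### 4.3 Strategic Classification

In the strategic classification model of [12, 21], individuals shift their manipulable features by $-\epsilon$ times the corresponding weights. This response satisfies (A2) with $M=0$. The logistic and hinge losses, with the penalty $\frac\gamma2\|\theta\|^2$, satisfy (A1) with $L=R$. For type-2 balls, Theorem 1(a) applies whenever $\rho\ge R\epsilon^2/\gamma$.

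## 5 Concluding Remarks

The radius of a Wasserstein ball determines both the protection it offers and the complexity of performative optimization. We located the transition exactly and, for affine responses, found the optimal polynomial-time error on both sides of it.

The results have three limitations. They concern the Euclidean ground metric. Assumption (A2) generally excludes finitely many fixed scenarios with decision-dependent probabilities. Finally, for $M>0$ and $\rho<\rho_c$, we show that the best error is positive and at most $\Delta$, but we do not determine it.

---

# Technical Appendices

## A Background Results

**(F1) Duality [5].** If $f$ is Lipschitz on $\mathcal Z$ and $\mathbb P$ has a finite $r$-th moment, then

$$
\sup_{\mathbb W_r(\mathbb Q,\mathbb P)\le\rho}\mathbb E_{\mathbb Q}f=\inf_{\lambda\ge0}\Big\{\lambda\rho^r+\mathbb E_{\mathbb P}\sup_{z\in\mathcal Z}\{f(z)-\lambda\|z-\tilde z\|^r\}\Big\}.
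$$

**(F2) Convex minimization from values [10, 18, 22].** A convex $K$-Lipschitz function on a known compact convex subset of a ball of radius $R$ in $\mathbb R^d$ can be minimized to accuracy $\delta$ with $\mathrm{poly}(d,\log(2+KR/\delta))$ evaluations. Suppose the set is a rational polytope and values can be computed in time polynomial in the input size and the number of bits requested. Then a feasible rational $\delta$-minimizer can be found in time polynomial in the input size and $\log(2+K/\delta)$, by the ellipsoid method in the affine hull.

**(F3) Label Cover [2, 9, 24].** For every $\eta>0$ there is an integer $q$ for which the following problem is NP-hard. The input is a bipartite graph whose left vertices have equal positive degree, with a map $\pi_e:[q]\to[q]$ on each edge. A labeling of the vertices satisfies $e$ if $\pi_e$ sends the left label to the right label. One must distinguish instances in which some labeling satisfies all edges from instances in which none satisfies more than an $\eta$ fraction.

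**(F4) Spherical caps [3].** If $\tilde e$ is uniform on the unit sphere of $\mathbb R^d$ and $a>0$, then $\Pr(\tilde e_1>a)\le\exp(-da^2/2)$.

**(F5) Nash equilibria [7].** Given $B\in[0,1]^{d\times d}$, it is PPAD-hard to find a probability vector $p$ with $\max_j(Bp)_j-p^\top Bp\le1/\mathrm{poly}(d)$, for a suitable polynomial. This is the symmetric form of the result in [7], obtained by the standard symmetrization of a bimatrix game.

## B Deferred Proofs Related to Reformulations

### B.1 Proof of Proposition 2

Fix $\theta$, write $f=\ell(\cdot,\theta)$, and let $v,z\in\mathcal Z$ and $x=\|z-v\|$. The minimum in (4) is attained at some $y\in[0,x]$. Let $z'\in\mathcal Z$ be the point of the segment $[v,z]$ at distance $y$ from $v$. Then

$$
f(z)-\lambda x^r\le f(z)-c_\lambda(x)=f(z)-L(x-y)-\lambda y^r\le f(z')-\lambda\|z'-v\|^r.
$$

Taking suprema over $z$ proves the first claim.

By (F1), $\mathrm{DRPR}=\inf_{\lambda\ge0}G_\lambda$. If $\lambda\ge\bar\lambda$ and $x>\rho$, then $\lambda(x^r-\rho^r)\ge L(x-\rho)$. Moving $z$ toward $v$ until their distance is $\rho$ therefore does not decrease $f(z)-\lambda\|z-v\|^r$. Hence, for $\lambda\ge\bar\lambda$,

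$$
G_\lambda(\theta)=\mathbb E\sup_{z\in\mathcal Z:\ \|z-\tilde z(\theta)\|\le\rho}\big\{f(z)+\lambda(\rho^r-\|z-\tilde z(\theta)\|^r)\big\}.
$$

This is nondecreasing in $\lambda$, so multipliers above $\bar\lambda$ can be discarded.

For $\lambda'\ge\lambda$ we have $G_{\lambda'}\le G_\lambda+(\lambda'-\lambda)\rho^r$. This allows us to discard $\lambda=0$. It also shows that rounding $\lambda$ up to $\Lambda$ costs at most $\bar\lambda\rho^r/N\le\delta$. ∎

Since $c_\lambda$ is $L$-Lipschitz, the proposition also shows that $\mathrm{DRPR}$ is $(L_\theta+L\epsilon)$-Lipschitz. In particular, its minimum is attained.

### B.2 Proof of Proposition 1

The preceding argument applies to any reference distribution with finite $r$-th moment. For $f(z)=-L|z|$ on $\mathbb R$, it gives

$$
L\,D(\tilde x)=\sup_{0<\lambda\le\bar\lambda}\{\mathbb E\,c_\lambda(\tilde x)-\lambda\rho^r\}. \tag{8}
$$

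The minimizer in (4) lies between $0$ and $x$. Hence the worst-case expectation of $-L|z|$ is still $-LD(\tilde x)$ when $\mathcal Z$ is any closed interval containing $0$ and the values of $\tilde x$. We will use three properties:

$$
|D(\tilde x)-D(\tilde x')|\le\mathbb E|\tilde x-\tilde x'|,\qquad D(\tilde x)\ge\mathbb E|\tilde x|-\rho,\qquad D(\tilde x)=0\ \text{ if }\ \mathbb E|\tilde x|^r\le\rho^r. \tag{9}
$$

They follow, respectively, from (8), from $\mathbb W_1\le\mathbb W_r$, and from taking $\mathbb Q$ to be the point mass at zero.

(a) By (9), $D(\tilde u+\tilde w)\le\mathbb E|\tilde w|\le\sigma$. For the lower bound, let $\tilde u=\rho$, and let $\tilde u+\tilde w$ take the values $\pm\sqrt{\rho^2+\sigma^2}$ with mean $\rho$. This is a spread with $\mathbb E\tilde w^2=\sigma^2$, and (9) gives $D(\tilde u+\tilde w)\ge\sqrt{\rho^2+\sigma^2}-\rho$.

Let $r=2$ and $\tilde x=\tilde u+\tilde w$. Then $s^2:=\mathbb E\tilde x^2\le\rho^2+\sigma^2$. If $s\le\rho$, then $D(\tilde x)=0$. Otherwise the law of $(1-\rho/s)\tilde x$ lies in the ball, so $D(\tilde x)\le s-\rho$.

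Let $r=1$. With probability $p$ take $(\tilde u,\tilde w)=(\rho/p,0)$, and otherwise take $(0,\pm\sigma)$ with a fair sign. By (9), $\omega(\sigma)\ge(1-p)\sigma$. Now let $p\downarrow0$.

(b) For $r\ge2$, the derivative of $c_\lambda$ is Lipschitz with constant

$$
\lambda r(r-1)s_\lambda^{r-2}=(r-1)L/s_\lambda\le(r-1)L/\rho.
$$

For every centered $\tilde w$, it follows that

$$
\mathbb E\,c_\lambda(x+\tilde w)\le c_\lambda(x)+\frac{(r-1)L}{2\rho}\,\mathbb E\tilde w^2. \tag{10}
$$

Apply this conditionally on $\tilde u$, use $\mathbb E\,c_\lambda(\tilde u)\le\lambda\rho^r$, and substitute in (8). ∎

### B.3 Proof of Proposition 3

(a) The function $c_{\lambda,\kappa}$ is a supremum of convex $L$-Lipschitz functions, and $c_\lambda\le c_{\lambda,\kappa}\le c_\lambda+L^2/(2\kappa)$. It is thus finite, convex and $L$-Lipschitz. It is also even, hence nondecreasing on $\mathbb R_+$. Together with Proposition 2, the inequality $c_\lambda\le c_{\lambda,\kappa}$ gives $H_{\lambda,\tau}\le G_\lambda$.

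Put $\psi(x)=\frac\kappa2x^2-c_\lambda(x)$. By (5),

$$
\tfrac\kappa2x^2-c_{\lambda,\kappa}(x)=\inf_{\tilde w}\mathbb E\,\psi(x+\tilde w), \tag{11}
$$

which is the convex envelope of $\psi$. This envelope is even and convex, so $u\mapsto\frac\kappa2\|u\|^2-c_{\lambda,\kappa}(\|u\|)$ is convex on $\mathbb R^m$. Since $\|v\|^2-\|z-v\|^2$ is affine in $v$, the function $v\mapsto\frac\kappa2\|v\|^2-c_{\lambda,\kappa}(\|z-v\|)$ is convex for each $z$.

Define

$$
\varphi(v,\theta)=\sup_{z\in\mathcal Z}\{\ell(z,\theta)-c_{\lambda,\kappa}(\|z-v\|)\}.
$$

The functions under the supremum are $L$-Lipschitz in $v$ and $L_\theta$-Lipschitz in $\theta$. Either $\varphi\equiv+\infty$, in which case convexity is trivial, or $\varphi$ is finite with the same Lipschitz constants. In the latter case $\varphi(v,\theta)+\frac\kappa2\|v\|^2-\frac\gamma2\|\theta\|^2$ is jointly convex, being a supremum of jointly convex functions.

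Let $F(\theta)=\mathbb E\,\varphi(\tilde z(\theta),\theta)$ and $h=\frac12\alpha(1-\alpha)\|\theta-\theta'\|^2$. Using first (2), and then joint convexity with (1), we obtain

$$
\begin{aligned}
F(\theta_\alpha)&\le\mathbb E\,\varphi\big(\alpha\tilde z(\theta)+(1-\alpha)\tilde z(\theta'),\theta_\alpha\big)+LMh\\
&\le\alpha F(\theta)+(1-\alpha)F(\theta')+(\kappa\epsilon^2-\gamma+LM)h.
\end{aligned}
$$

The last coefficient equals $\tau$. Hence $F+\frac\tau2\|\cdot\|^2$ is convex, and so is $H_{\lambda,\tau}$.

(b) The conditions defining a spread are linear in the joint law. Therefore

$$
C=\big\{\big(\mathbb E\tilde w^2,\ \mathbb E\,c_\lambda(\tilde u+\tilde w)\big):(\tilde u,\tilde w)\text{ a spread}\big\}
$$

is a convex subset of $\mathbb R^2$. If $(v,y)\in C$ and $v\le\epsilon^2R^2$, then (8) and (3), with $t=\sqrt v/\epsilon$, give

$$
y-\lambda\rho^r-\frac{\gamma-LM}{2\epsilon^2}\,v\le\Delta.
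$$

The constraint $v\le\epsilon^2R^2$ is strictly feasible, by taking $\tilde w=0$. It therefore has a Lagrange multiplier, which we write as $\tau_\lambda/(2\epsilon^2)\ge0$. With $\kappa_\lambda=(\gamma-LM+\tau_\lambda)/\epsilon^2$, every spread then satisfies

$$
\mathbb E\,c_\lambda(\tilde u+\tilde w)-\frac{\kappa_\lambda}2\mathbb E\tilde w^2\le\lambda\rho^r+\Delta-\frac{\tau_\lambda R^2}2. \tag{12}
$$

Since $c_\lambda(\rho)=\lambda\rho^r$, the spread $(\rho,0)$ shows that $\tau_\lambda\le2\Delta/R^2$. The spreads $(0,\pm x)$ with $x\to\infty$ show that $\kappa_\lambda>0$.

Now let $\tau\ge\tau_\lambda$, so that $\kappa\ge\kappa_\lambda$. Optimizing $\tilde w$ in (12) separately for each value of $\tilde u$ yields

$$
\mathbb E\,c_{\lambda,\kappa}(\tilde u)\le\mathbb E\,c_{\lambda,\kappa_\lambda}(\tilde u)\le\lambda\rho^r+\Delta-\frac{\tau_\lambda R^2}2 \tag{13}
$$

for every finitely supported $\tilde u$ with $\mathbb E|\tilde u|^r\le\rho^r$. By monotone approximation from below, (13) holds for every nonnegative $\tilde u$ with this moment bound.

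Let $\mathbb Q$ lie in the ball around $\hat{\mathbb P}(\theta)$, and let $(\tilde y,\tilde z)$ be an optimal coupling of $\mathbb Q$ and $\hat{\mathbb P}(\theta)$. By the definition of $\varphi$, and by (13) with $\tilde u=\|\tilde y-\tilde z\|$,

$$
\mathbb E\,\ell(\tilde y,\theta)\le F(\theta)+\mathbb E\,c_{\lambda,\kappa}(\tilde u)\le H_{\lambda,\tau}(\theta)-\frac\tau2\|\theta\|^2+\Delta+\frac{(\tau-\tau_\lambda)R^2}2.
$$

Taking the supremum over $\mathbb Q$ proves (b). ∎

## C Deferred Proofs Related to the Algorithm

### C.1 Proof of Theorem 2(a)

*Accuracy.* Let $\theta^\star$ minimize $\mathrm{DRPR}$. By Proposition 2, some $\lambda\in\Lambda$ satisfies $G_\lambda(\theta^\star)\le\mathrm{DRPR}(\theta^\star)+\delta$. Choose $\tau\in T$ with $\tau_\lambda\le\tau\le\tau_\lambda+2\delta/R^2$. Then $H_{\lambda,\tau}$ is defined and is finite at $\theta^\star$, hence everywhere. Proposition 3 gives

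$$
\begin{aligned}
\mathrm{DRPR}(\theta_{\lambda,\tau})&\le H_{\lambda,\tau}(\theta_{\lambda,\tau})+\Delta+\delta\\
&\le G_\lambda(\theta^\star)+\Delta+2\delta\le\mathrm{DRPR}(\theta^\star)+\Delta+3\delta.
\end{aligned}
$$

Every score exceeds the candidate's robust risk by an amount in $[0,2\delta]$. The output is therefore $(\Delta+5\delta)$-optimal.

*Queries.* There are $O(1+\delta^{-2})$ subproblems. Each objective is convex and $(L_\theta+L\epsilon+\tau R)$-Lipschitz, and one query evaluates it. The query bound follows from (F2).

*Time.* We first evaluate $c_{\lambda,\kappa}$. The line splits into at most six explicit intervals on each of which $\psi$ is convex or concave. Their endpoints are among $0$, $\pm s_\lambda$ and the points where $\kappa-\lambda r(r-1)|x|^{r-2}$ changes sign. The maximum defining the conjugate $\psi^*(y)$ is attained within $L/\kappa$ of $y/\kappa$. It can thus be computed by checking endpoints and solving univariate concave problems.

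By (11), $c_{\lambda,\kappa}(x)=\frac\kappa2x^2-\max_y\{xy-\psi^*(y)\}$. This concave maximum is attained within $L$ of $\kappa x$. Hence $k$ bits of $c_{\lambda,\kappa}(x)$ can be computed in polynomial time.

For each scenario and each concave piece of $\ell$, the inner problem in (6) maximizes a Lipschitz concave function over $\mathcal Z$. By (F2), $H_{\lambda,\tau}$ can be evaluated to $k$ bits in polynomial time, and likewise $G_\lambda$. A second application of (F2), over $\Theta$, completes the proof. ∎

### C.2 Proof of Theorem 1(a)

For $\tau=0$ and $\rho\ge\rho_c$, we have $\kappa=(\gamma-LM)/\epsilon^2\ge(r-1)L/\rho$. By (10), $c_{\lambda,\kappa}=c_\lambda$. Thus $G_\lambda=H_{\lambda,0}$ is convex. Proposition 1(b) gives $\Delta=0$, so Theorem 2(a), run with $\delta/5$, proves the remaining claims. ∎

## D Deferred Proofs Related to Lower Bounds

### D.1 Auxiliary Lemmas

The first lemma turns any spread into a hardness result with the same gap.

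**Lemma D.1.** Let $(\tilde u,\tilde w)$ be a spread, $0<t\le R$ and $0\le b\le M$, with $\mathbb E\tilde w^2/t^2+b^2t^2\le\epsilon^2$. Put

$$
\Gamma=L\,D\big(\tilde u+\tilde w+\tfrac b2t^2\big)-\tfrac\gamma2t^2.
$$

If $0\le\Gamma'<\Gamma$, then finding a $\Gamma'$-optimal decision is NP-hard for explicit instances with the loss (7).

*Proof.* We may assume that $t$, $b$ and the law of the spread are rational. To arrange this, shrink $\tilde u$, $\tilde w$ and $b$ slightly, make a sufficiently small rational perturbation that does not increase $t$ or $b$, and recenter $\tilde w$ conditionally on $\tilde u$. By (9), this changes $\Gamma$ arbitrarily little.

Choose a rational $\eta>0$ with $L\epsilon t\sqrt\eta<\Gamma-\Gamma'$. Take an instance of (F3) with $n$ left vertices. By taking disjoint copies, we may assume that $n$ is a perfect square.

*Decisions.* Assign a probability vector $x_a\in\mathbb R^q$ to each left vertex $a$. Whenever edges $e$ at $a$ and $e'$ at $a'$ share their right endpoint, require the image of $x_a$ under $\pi_e$ to equal the image of $x_{a'}$ under $\pi_{e'}$. These constraints are linear. Let $\Theta$ consist of the vectors $\theta=(t/\sqrt n)(x_a)_a$ that satisfy them. Then

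$$
\|\theta\|^2=\frac{t^2}n\sum_a\|x_a\|^2\le t^2.
$$

A satisfying labeling gives a feasible point in which every $x_a$ is a coordinate vector. If $\Theta$ is empty, which linear programming detects, the instance is therefore unsatisfiable.

*Scenarios.* Draw a uniform left vertex $\tilde a$. Independently draw $\tilde u$, and then draw $\tilde w_1,\dots,\tilde w_q$ conditionally independently from the law of $\tilde w$ given $\tilde u$. Set

$$
\tilde z(\theta)=\tilde u+\sum_{i\in[q]}x_{\tilde a}(i)\,\tilde w_i+\frac b2\|\theta\|^2.
$$

Since $q$ and the spread are fixed, there are $O(n)$ scenarios. Let $\mathcal Z$ be a rational interval containing zero and all their values on $\Theta$.

The formula for $\tilde z$ makes sense on the whole ball $\|\theta\|\le t$. The $\tilde w_i$ are centered and uncorrelated, so on this ball

$$
\mathbb E|\tilde z(\theta)-\tilde z(\theta')|^2=\frac{\mathbb E\tilde w^2}{t^2}\|\theta-\theta'\|^2+\frac{b^2}4\big(\|\theta\|^2-\|\theta'\|^2\big)^2\le\epsilon^2\|\theta-\theta'\|^2.
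$$

Condition (2) holds with curvature $b$. Thus (A2) is satisfied. Since $\tilde z(0)=\tilde u$ and $D(\tilde u)=0$, (9) gives

$$
\mathrm{DRPR}(\theta)=\tfrac\gamma2\|\theta\|^2-L\,D(\tilde z(\theta))\ge-L\epsilon\|\theta\|. \tag{14}
$$

*Completeness.* At the point given by a satisfying labeling, $\|\theta\|=t$ and $\tilde z(\theta)$ has the law of $\tilde u+\tilde w+\frac b2t^2$. The robust risk there is $-\Gamma$. Any $\Gamma'$-optimal $\hat\theta$ therefore has risk below $-L\epsilon t\sqrt\eta$. By (14), $\|\hat\theta\|^2>\eta t^2$.

*Soundness.* Take any $\theta\in\Theta$. Label each left vertex $a$ at random according to $x_a$. Independently, label each right vertex according to the common image $y$ of its neighbors' vectors. An edge at $a$ is satisfied with probability $\|y\|^2\ge\|x_a\|^2$, because merging nonnegative coordinates cannot decrease their sum of squares.

By left-regularity, the expected fraction of satisfied edges is at least $\|\theta\|^2/t^2$. If no labeling satisfies more than an $\eta$ fraction, every feasible point thus has $\|\theta\|^2\le\eta t^2$.

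Comparing $\|\hat\theta\|^2$ with $\eta t^2$ decides the Label Cover instance. ∎

Set $k_r=r-1$ for $r\ge2$ and $k_r=+\infty$ for $r<2$. Then

$$
\rho<\rho_c\iff\gamma<L\big(M+k_r\epsilon^2/\rho\big). \tag{15}
$$

**Lemma D.2.** There is a finitely supported pair $(\tilde u,\tilde v)$ with $\mathbb E|\tilde u|^r=\rho^r$ and $\mathbb E\tilde v^2=1$ that has the following property. If $\tilde g$ is an independent fair sign or standard normal variable, $a>0$ and $b\ge0$, then

$$
\liminf_{t\downarrow0}\frac2{t^2}\,D\big(\tilde u+at\tilde v\tilde g+\tfrac b2t^2\big)\ge b+\frac{k_ra^2}\rho.
$$

*Proof.* For $r\ge2$, take $(\tilde u,\tilde v)=(\rho,1)$ and fix $0<\lambda<\bar\lambda$. The function $c_\lambda$ has a Lipschitz derivative and equals $\lambda x^r$ near $\rho$. Taylor's formula and dominated convergence give

$$
\frac2{t^2}\Big(\mathbb E\,c_\lambda\big(\rho+at\tilde g+\tfrac b2t^2\big)-\lambda\rho^r\Big)\to b\,c_\lambda'(\rho)+a^2c_\lambda''(\rho)=\frac{L\lambda}{\bar\lambda}\Big(b+\frac{(r-1)a^2}\rho\Big).
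$$

Apply (8) and let $\lambda\uparrow\bar\lambda$.

For $r<2$, put $u_0=2^{1/r}\rho$, and let $(\tilde u,\tilde v)$ equal $(u_0,0)$ or $(0,\sqrt2)$ with equal probabilities. Take $\lambda=L/(ru_0^{r-1})\le\bar\lambda$. Then $c_\lambda(x)=\lambda|x|^r$ on $[-u_0,u_0]$, and $\frac12c_\lambda(u_0)=\lambda\rho^r$. By (8),

$$
L\,D(\tilde u+at\tilde v\tilde g)\ge\tfrac12\mathbb E\,c_\lambda(\sqrt2\,at\tilde g).
$$

By Fatou's lemma, the right side is at least a positive multiple of $t^r$ for small $t$. By (9), adding $\frac b2t^2$ changes $D$ by at most $\frac b2t^2$. Since $r<2$, the limit is $+\infty$. ∎

### D.2 Proofs of Theorem 1(b), Theorem 2(b) and Corollary 1

*Theorem 1(b).* By (15), choose $0<a<\epsilon$ with $\gamma<L(M+k_ra^2/\rho)$. Take the pair from Lemma D.2 and a fair sign $\tilde g$, and set $\tilde w=at\tilde v\tilde g$ and $b=M$. For small $t$ we have $t\le R$, $a^2+M^2t^2\le\epsilon^2$ and $\Gamma>0$. Apply Lemma D.1 with $\Gamma'=\Gamma/2$. ∎

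*Theorem 2(b).* By (3), there are $t\in(0,R]$ and a spread with $\mathbb E\tilde w^2\le\epsilon^2t^2$ and $LD(\tilde u+\tilde w)-\frac\gamma2t^2>\Delta'$. Apply Lemma D.1 with $b=0$. ∎

*Corollary 1.* Use the construction of Lemma D.1 with $t=L\epsilon/\gamma$, $\tilde u=0$, $\tilde w=\pm\epsilon t$ and $b=0$. The robust risk is at least the nominal risk, which is at least $-L\epsilon\|\theta\|$. This replaces (14).

At a satisfying labeling, $|\tilde z(\theta)|=\epsilon t$ almost surely. The robust risk there equals $-\Delta_0$ in case (a), and is at most $-\Delta_0+L\rho$ in case (b). The rest of the reduction is unchanged, with $\Gamma=\Delta_0$ or $\Gamma=\Delta_0-L\rho$. ∎

### D.3 Proof of Theorem 1(c)

By (15), choose $0<a<\epsilon$, $0<b<M$ and $0<L'<L$ with $\gamma<L'(b+k_ra^2/\rho)$. By Lemma D.2 with a normal $\tilde g$, there is $t\in(0,R]$ such that $a^2+M^2t^2\le\epsilon^2$ and

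$$
\Gamma:=L'D\big(\tilde u+at\tilde v\tilde g+\tfrac b2t^2\big)-\tfrac\gamma2t^2>0.
$$

Fix $0<\nu\le\min\{L-L',\,M-b,\,\Gamma/(2\rho)\}$. Let $\Theta$ be the ball of radius $t$ in $\mathbb R^d$, let $\mathcal Z=\mathbb R^2$, and set

$$
\ell(z,\theta)=\tfrac\gamma2\|\theta\|^2-L'|z_1|-\nu z_2.
$$

This loss satisfies (A1).

*A symmetric instance.* With an independent standard normal vector $\tilde\xi\in\mathbb R^d$, put

$$
\tilde x(\theta)=\tilde u+a\tilde v\,\tilde\xi^\top\theta+\tfrac b2\|\theta\|^2.
$$

Let $\Phi$ be the robust risk for the map $(\tilde x(\theta),0)$. It is a continuous function of $\|\theta\|$ alone, and this function does not depend on $d$. Moreover,

$$
0\le\Phi(\theta)-\Big(\tfrac\gamma2\|\theta\|^2-L'D(\tilde x(\theta))\Big)\le\nu\rho.
$$

The lower bound follows by perturbing only the first coordinate. The upper bound holds because each marginal moves by at most $\rho$ in $\mathbb W_r$.

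Thus $\Phi(0)\ge0$, while $\Phi\le-\Gamma/2$ on the sphere of radius $t$. Consequently, $\Phi$ attains its minimum on an entire sphere of some radius $t_0\in(0,t]$ that does not depend on $d$.

*A hidden perturbation.* For a unit vector $e$, let $h_e(\theta)=\frac\nu2(e^\top\theta-t_0/2)_+^2$, and consider the map $(\tilde x(\theta),h_e(\theta))$. Its squared sensitivity is at most $a^2+(b^2+\nu^2)t^2\le\epsilon^2$, and its curvature is at most $b+\nu\le M$. It therefore satisfies (A2).

Translating the reference distribution translates the ball, and the loss is linear in $z_2$. The robust risk of this instance is thus exactly $\Phi-\nu h_e$. At $t_0e$ it equals $\min\Phi-\nu^2t_0^2/8$. Outside the cap $\{\theta:e^\top\theta>t_0/2\}$ it is at least $\min\Phi$. With $\delta_0=\nu^2t_0^2/9$, every $\delta_0$-optimal decision lies in the cap.

*Indistinguishability.* Fix the algorithm's random seed and run it on the symmetric instance. Its queries and output form at most $n+1$ points. If none lies in the cap, the run on the perturbed instance is identical, and it fails.

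For uniform $e$, (F4) shows that each point lies in the cap with probability at most $\exp(-dt_0^2/(8t^2))$. A union bound, followed by averaging over the seed, gives an $e$ for which the success probability is at most $(n+1)\exp(-cd)$, where $c=t_0^2/(8t^2)$. ∎

### D.4 Proof of Proposition 4

Given $B$ as in (F5), put $a=\min\{\epsilon/(d+1),\,\gamma R/L\}$. Let $\Theta$ consist of the vectors $\theta=(La/\gamma)p$ with $p$ in the probability simplex $\mathcal S$. Take one scenario and a piecewise affine loss in $z$:

$$
z(\theta)=a(\mathbb I+B)\theta,\qquad \ell(z,\theta)=\tfrac\gamma2\|\theta\|^2+L\max_j(z_j-a\theta_j).
$$

Let $\mathcal Z$ be a box containing the $\rho$-neighborhood of $z(\Theta)$. Since $\|\mathbb I+B\|\le d+1$, this is an explicit instance satisfying (A1) and (A2).

The adversary gains at most $L\rho$, and attains this gain by increasing a maximizing coordinate. For $\theta'=(La/\gamma)p'$, we therefore have

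$$
\mathbb J_\theta(\theta')=L\rho+\frac{L^2a^2}\gamma\Big(\tfrac12\|p'\|^2+\max_{y\in\mathcal S}y^\top(p+Bp-p')\Big).
$$

By the minimax theorem we may minimize over $p'$ first, which gives $p'=y$. Hence

$$
\mathbb J_\theta(\theta)-\min_\Theta\mathbb J_\theta=\frac{L^2a^2}\gamma\min_{y\in\mathcal S}\Big\{\big(\max_j(Bp)_j-y^\top Bp\big)+\tfrac12\|y-p\|^2\Big\}.
$$

Both terms in the braces are nonnegative. If $\theta$ is $\delta$-stable, then at the minimizing $y$ each is at most $\delta'=\gamma\delta/(La)^2$. Since $\|Bp\|\le\sqrt d$,

$$
\max_j(Bp)_j-p^\top Bp\le\delta'+\sqrt{2d\delta'}.
$$

Because $1/a=O(d)$, an inverse polynomial value of $\delta$ solves the problem in (F5). ∎
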